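# Learning to Lead Interacting Followers in Bayesian Stackelberg Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader commits to a strategy, after which $n$ followers, each with one of $K$ private types, play a game among themselves. Types are independent, with a distribution unknown to the leader. The followers may exert arbitrary externalities on one another, they select a Bayes–Nash equilibrium by an unknown rule, and the leader sees only their actions. We determine the minimax regret against the utility that a leader who knew the distribution could guarantee in every $\varepsilon$-equilibrium. Over $T$ rounds it is
$$\widetilde\Theta\big(\min\{T,\ 2^Kn/\varepsilon^3,\ 2^Kn^2/\varepsilon^2\}\big),$$
up to factors polynomial in $K$ and polylogarithmic in the other parameters. The cost of learning is therefore polynomial in the number of followers in every game, even if the type distribution is not identifiable. When the optimum is stable under perturbations, we obtain the tight rate $\widetilde\Theta(\min\{(2^Kn)^{1/3}T^{2/3},\ n\sqrt{2^KT}\})$ against the exact pessimistic Stackelberg value. For utilities affine in a scalar type, the dependence on $K$ disappears. In contrast, regret is exponential in $n$ if followers observe each other's types, or if the leader must compete with her favorite equilibrium.

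## 1 Introduction

In many Stackelberg games the followers respond to each other as well as to the leader. Users join a platform because other users do, drivers facing a toll also face congestion, and bidders in an auction compete. The leader's commitment defines a game among the followers, and her utility depends on its equilibrium.

When the followers' type distribution is unknown, the leader must learn from repeated play. Personnat, Lin, Hossain and Parkes (2026) introduced this problem for multiple followers and asked how regret scales with their number. They assume that there are no externalities. They point out that their action-feedback analysis by best-response regions does not extend to followers who interact, and they leave that case open.

Three obstacles arise when interacting followers have private types. First, an equilibrium depends on the type distribution itself. The leader's utility is then neither linear nor continuous in that distribution, so reductions to linear bandits do not apply. Second, there may be many equilibria, and the leader does not know which will be played. Third, very different distributions can produce identical behavior, so estimation may be impossible. It is not evident that the leader can avoid testing exponentially many hypotheses.

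**Our Contributions:** We show that she can, in every game, and we determine the cost. Our benchmark is the robust Stackelberg value: the most that an informed leader can guarantee in every $\varepsilon$-equilibrium.

Section 3 gives the main tool. Suppose the leader plays the strategy recommended by a candidate distribution. Either she receives what the candidate promised, or the observed actions prove that the candidate gives too little mass to *one set of types of one follower*. Section 4 turns this into a cutting algorithm and proves a matching lower bound, including the base $2$ and the switch between two regimes at $\varepsilon\approx1/n$. It also shows that, for *any* class of single-parameter mechanisms, $\widetilde O(n)\cdot\mathrm{poly}(1/\varepsilon)$ rounds of equilibrium bids suffice to match the best robust mechanism in the class. Section 5 shows that four natural changes to the model each make regret exponential in $n$.

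Table 1 lists the rates. Throughout, $\widetilde O$ and $\widetilde\Omega$ hide polylogarithmic factors and powers of $K$.

**Table 1:** Regret under action feedback with arbitrary externalities. The lower bounds require $n$ and the inverse accuracy to exceed a quantity of the order hidden by $\widetilde\Omega$; see Section 4.2.

| | Robust value, any game | Exact value, $\Lambda$-stable instances |
|---|---|---|
| **Upper bound** | $\widetilde O(\min\{T,\frac{2^Kn}{\varepsilon^3},\frac{2^Kn^2}{\varepsilon^2}\})$ | $\widetilde O(\Lambda\min\{(2^Kn)^{1/3}T^{2/3},n\sqrt{2^KT}\})$ |
| **Lower bound** | $\widetilde\Omega(\min\{T,\frac{2^Kn}{\varepsilon^3},\frac{2^Kn^2}{\varepsilon^2}\})$ | $\widetilde\Omega(\Lambda\min\{(2^Kn)^{1/3}T^{2/3},n\sqrt{2^KT}\})$ |

**Related Works:** Balcan et al. (2015, 2026) learn against one follower of unknown type, and Bollini et al. (2026) also allow unknown payoffs. Bernasconi et al. (2023) and Personnat et al. (2026) treat many non-interacting agents. Their partial-feedback bounds are exponential in the number of agents or of leader actions. Chen et al. (2026) study simultaneous attackers under aggregate feedback. Yorulmaz and Başar (2026) steer interacting agents using payments and recommendations, which our leader need not have. We know of no earlier regret bound for the model studied here.

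Our benchmark follows work on pessimistic and robust commitment (Coniglio et al., 2020; Gan et al., 2023; Li et al., 2026). Personnat et al. break ties in the leader's favor, so their benchmark differs from ours even without externalities.

Hartline and Taggart (2019) learn from equilibrium bids within a family of mechanisms designed to have simple equilibria. Fu and Lin (2020) learn auction equilibria from value samples. Peysakhovich et al. (2019) bound counterfactual outcomes using a fixed data set. Describing the distributions compatible with observed behavior by Hall-type inequalities is standard in partial identification (Artstein, 1983; Galichon and Henry, 2011). We borrow that description, and ask how many adaptively chosen experiments a decision maker needs.

Our algorithm combines halving (Littlestone, 1988) with the strong centerpoints of Ashok and Govindarajan (2015). Our lower bound embeds a noisy hidden-prefix search, in the spirit of Afshani et al. (2013), and uses the change-of-measure argument of Auer et al. (2002).

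## 2 Model

**Stackelberg Game with Externalities:** The leader chooses a strategy $x\in\mathcal X$. In the standard model, $\mathcal X=\Delta([L])$ and all utilities are linear in $x$. Our lower bounds have this form. Our upper bounds allow any set $\mathcal X$, such as a class of mechanisms.

Follower $i\in[n]$ has a private type $\theta_i\in\Theta=[K]$, where $K\ge2$, and takes an action $a_i\in\mathcal A=[A]$. A *prior* is a tuple $p=(p_1,\dots,p_n)$ of distributions on $\Theta$. Types are drawn independently from the true prior $D$. The utilities $u(x,\boldsymbol a)$ and $v_i(x,\boldsymbol a,\theta_i)$ lie in $[0,1]$, are known to the leader, and depend arbitrarily on the joint action $\boldsymbol a\in\mathcal A^n$. We extend them to distributions over actions by taking expectations.

Each follower sees only its own type, so the joint action has a product law $q=q_1\times\dots\times q_n$. Given $x$ and $q$, the *gap* of action $a$ for type $\theta$ of follower $i$ is
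$$\gamma_i(\theta,a)=\max_{a'\in\mathcal A}v_i(x,a',q_{-i},\theta)-v_i(x,a,q_{-i},\theta).$$

**Definition 2.1 (Followers' Equilibrium).** A product law $q$ is an *$\eta$-equilibrium* for $(x,p)$ if, for each $i$, some coupling of $\theta\sim p_i$ and $a\sim q_i$ satisfies $\Pr[\gamma_i(\theta,a)>\eta]\le\eta$. The set of these laws is $\mathcal E_\eta(x,p)$.

The coupling is the follower's strategy. Thus $\mathcal E_0$ is the nonempty set of Bayes–Nash equilibrium outcomes, and $\mathcal E_\eta$ grows with $\eta$. In an $\eta$-equilibrium, no follower can gain more than $2\eta$ in expectation by deviating.

**Definition 2.2 (Leader's Robust Value).** Let
$$V_\eta(x,p)=\inf_{q\in\mathcal E_\eta(x,p)}u(x,q),\qquad \mathrm{OPT}_\eta(p)=\sup_{x\in\mathcal X}V_\eta(x,p).$$

The value $\mathrm{OPT}_0(D)$ is the pessimistic Stackelberg value. By compactness, $\mathrm{OPT}_\varepsilon(D)$ increases to it as $\varepsilon\downarrow0$.

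**Online Learning Model:** The followers use a *selection*, which assigns to each $x$ a law $q(x)\in\mathcal E_0(x,D)$. Theorem 4.1 also allows approximate equilibria. The selection is fixed in advance and is otherwise arbitrary. The leader knows neither the selection nor $D$. Each round $t\in[T]$ has three steps:

1. The leader commits to $x^t$.
2. Fresh types are drawn, and the followers play $\boldsymbol a^t\sim q(x^t)$.
3. The leader receives $u(x^t,\boldsymbol a^t)$ and observes only $\boldsymbol a^t$.

**Definition 2.3.** With $U(x)=u(x,q(x))$, the *regret* is
$$\mathrm{Reg}_\varepsilon(T)=\sum_{t=1}^T\big(\mathrm{OPT}_\varepsilon(D)-U(x^t)\big)_+.$$

Because of the positive part, the leader cannot offset her mistakes with rounds in which the selection happens to favor her.

## 3 Equilibrium Feedback: A Matching Perspective

Predicting an equilibrium from a prior is a fixed-point problem involving all followers. The reverse question is much simpler. Once $q$ is given, the gaps do not depend on the prior, so whether a prior explains $q$ can be checked one follower at a time. Proofs for this section are in Appendix A.

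### 3.1 Priors That Explain an Outcome

Write $d(p,p')=\max_i\mathrm{TV}(p_i,p_i')$, where TV is total variation distance.

**Lemma 3.1.** If $d(p,p')\le\delta$, then $\mathcal E_\eta(x,p)\subseteq\mathcal E_{\eta+\delta}(x,p')$.

This lemma already handles the case where types are revealed. After $O((K+\log(nT))/\varepsilon^2)$ rounds, the empirical prior $\hat D$ is within $\varepsilon/2$ of $D$ with high probability, and the leader can maximize $V_{\varepsilon/2}(\cdot,\hat D)$. For action feedback we need the following classical form of Hall's theorem.

**Lemma 3.2.** Let $\mu\in\Delta(\Theta)$ and $\nu\in\Delta(\mathcal A)$, and let $\Gamma(a)\subseteq\Theta$ for each action $a$. The minimum of $\Pr[\theta\notin\Gamma(a)]$ over couplings of $\theta\sim\mu$ and $a\sim\nu$ equals
$$\max_{Z\subseteq\Theta}\Big(\nu\{a:\Gamma(a)\subseteq Z\}-\mu(Z)\Big).$$

Think of $\Gamma(a)$ as the types willing to play $a$. The only obstruction to explaining behavior is then a set $Z$ of types with too little mass to account for the actions that only types in $Z$ would take. We call a pair $(i,Z)$ a *constraint*. There are $m=n2^K$ constraints.

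### 3.2 Probing a Strategy

Let $\iota=\ln(2(nKA+m)T^2)$, which is $O(K+\log(nAT))$.

> **Algorithm 1: Probe$(x,\eta)$**
>
> 1. Play $x$ for $s=\lceil2\iota/\eta^2\rceil$ rounds. For all $i,\theta,a$, let $\hat v_i(\theta,a)$ be the average of $v_i(x,a,\boldsymbol a^t_{-i},\theta)$ over these rounds.
> 2. Set $\hat\gamma_i(\theta,a)=\max_{a'}\hat v_i(\theta,a')-\hat v_i(\theta,a)$ and $\Gamma_i(a)=\{\theta:\hat\gamma_i(\theta,a)\le2\eta\}$.
> 3. Play $x$ for $s$ more rounds. Let $\hat f_i(Z)$ be the fraction of them in which $\Gamma_i(a_i^t)\subseteq Z$.
> 4. Return $b_i(Z)=\hat f_i(Z)-2\eta$ for every constraint $(i,Z)$.

**Lemma 3.3.** Suppose $q(x)\in\mathcal E_\eta(x,D)$. With probability at least $1-T^{-2}$, both of the following hold.

(a) $b_i(Z)\le D_i(Z)$ for all constraints.

(b) If a prior $p$ satisfies $p_i(Z)\ge b_i(Z)-2\eta$ for all constraints, then $q(x)\in\mathcal E_{5\eta}(x,p)$.

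Part (b) does not say that $p$ is close to $D$. It says that $U(x)\ge V_{5\eta}(x,p)$, which is all the leader needs.

## 4 Action Feedback

### 4.1 Learning Algorithms and Upper Bounds

**General Games:** Let $\delta\in\{\frac12,\frac14,\dots\}$, and let $\mathcal C_\delta$ be the set of priors whose probabilities are multiples of $\delta/K$. It has at most $(1+K/\delta)^{nK}$ members, one of which is within distance $\delta$ of $D$. Each candidate $p\in\mathcal C_\delta$ is given a strategy $x_p$ and a score $w(p)$. The score is the utility that $p$ promises if $x_p$ is played.

> **Algorithm 2: Search$(S,\delta)$**, for $S\subseteq\mathcal C_\delta$
>
> While $S\neq\emptyset$, perform the following *test*.
>
> 1. Choose $p\in S$ by one of the two rules below.
> 2. For $\eta=\frac12,\frac14,\dots,\delta$, run Probe$(x_p,\eta)$. If it returns a constraint with $p_i(Z)<b_i(Z)-2\delta$, *refute* $p$: delete every $p'$ with $p_i'(Z)\le p_i(Z)+\delta$, and end the test.
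> 3. If $p$ passes every probe, *accept* it: delete every $p'$ with $w(p')\le w(p)$.

A call to Search uses one rule throughout.

- The *optimistic rule* chooses a candidate of highest score.
- The *central rule* considers the $m+1$ functions consisting of $w$ and the maps $p\mapsto p_i(Z)$. It chooses $p$ such that each of these functions $\phi$ satisfies $|\{p'\in S:\phi(p')\le\phi(p)\}|\ge|S|/(m+1)$.

Under optimism, a constraint may tighten by only about $\delta$ per test. The central rule removes a fixed fraction of the candidates whatever the outcome.

**Lemma 4.1.** The central rule is well defined. With the better of the two rules, the number of tests is at most
$$J(\delta)=1+\min\{m/\delta,\ (m+1)\,nK\ln(1+K/\delta)\}.$$
Moreover, suppose all probes satisfy Lemma 3.3(a) and $S$ initially contains $p^\circ$ with $d(p^\circ,D)\le\delta$. Then some accepted $p$ has $w(p)\ge w(p^\circ)$.

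We score candidates by their robust values, run Search once, and commit to the best accepted strategy. This gives our main upper bound. All proofs for this section are in Appendix B.

**Theorem 4.1.** For every game and every $\varepsilon\in(0,1]$, there is an algorithm such that, for every prior and every selection with $q(x)\in\mathcal E_{\varepsilon/12}(x,D)$,
$$\mathbb E[\mathrm{Reg}_\varepsilon(T)]=O\left(2^K\big(K+\log(nAT)\big)\min\left\{\frac n{\varepsilon^3},\ \frac{n^2K\log(K/\varepsilon)}{\varepsilon^2}\right\}\right).$$

The bound does not depend on the leader's strategy space. With the optimistic rule, the leader never leaves a strategy once it is accepted. The $n/\varepsilon^3$ bound therefore holds even if the followers adversarially reselect their equilibrium whenever she changes strategy.

**Stable Instances:** For $\Lambda\ge1$, call an instance *$\Lambda$-stable* if some $x^*$ satisfies $V_\eta(x^*,D)\ge\mathrm{OPT}_0(D)-\Lambda\eta$ for all $\eta\ge0$. This holds, for example, if at some optimal strategy every $\eta$-equilibrium is within total variation $\Lambda\eta$ of an exact one. Nothing is assumed at other strategies or other priors. Running Search at successively finer scales gives $\sqrt T$ regret against the exact value.

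**Theorem 4.2.** Given $\Lambda$, there is an algorithm that, on every $\Lambda$-stable instance and for every selection of exact equilibria, satisfies
$$\mathbb E[\mathrm{Reg}_0(T)]=\widetilde O\Big(\Lambda\min\big\{(2^Kn)^{1/3}T^{2/3},\ n\sqrt{2^KT}\big\}\Big).$$

**Scalar Types:** In single-parameter auctions, contests and adoption games, utility is affine in a scalar type. The sets $\Gamma_i(a)$ are then intervals, and only interval constraints are needed. This lets us handle a continuum of types, to which the definitions of Section 2 apply unchanged.

**Theorem 4.3.** Suppose types are independent with arbitrary distributions on $[0,1]$, each $v_i$ is affine in $\theta_i$, and the selected equilibria are exact. For every $\varepsilon\in(0,1]$, there is an algorithm with
$$\mathbb E[\mathrm{Reg}_\varepsilon(T)]=O\big(n\varepsilon^{-8}\log(2nAT/\varepsilon)\big).$$

### 4.2 Lower Bound

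The factor $2^K$ and the two regimes of Theorem 4.1 are both unavoidable.

**Theorem 4.4.** Let $\lambda=K+\lceil\log_2(n/\varepsilon)\rceil$, and suppose $\min\{n,1/\varepsilon\}\ge32\lambda^2$. There is a game with $A=2$ and $L\le n$ in which every algorithm has, for some prior and some selection of exact equilibria,
$$\mathbb E[\mathrm{Reg}_\varepsilon(T)]=\Omega\left(\min\left\{T,\ \frac{2^Kn}{\lambda^6\varepsilon^3},\ \frac{2^Kn^2}{\lambda^6\varepsilon^2}\right\}\right).$$

In the construction, the prior hides a list of about $\min\{n,1/\varepsilon\}$ constraints, and the leader must guess the list. The equilibrium reveals information only about her first error, so she has to find the entries in order. Each entry has about $n2^K$ possible values, and checking one value takes about $1/\varepsilon^2$ rounds. Rescaling her utility gives the bound for stable instances.

**Theorem 4.5.** Let $\varepsilon=\min\{(2^Kn/T)^{1/3},\ n\sqrt{2^K/T}\}$. Suppose $\Lambda\varepsilon\le1$ and the hypothesis of Theorem 4.4 holds. Then every algorithm has, on some $\Lambda$-stable instance,
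$$\mathbb E[\mathrm{Reg}_0(T)]=\Omega\Big(\lambda^{-6}\Lambda\min\big\{(2^Kn)^{1/3}T^{2/3},\ n\sqrt{2^KT}\big\}\Big).$$

## 5 Other Benchmarks and Follower Models

We next consider two stronger benchmarks and two other models of the followers. Each destroys the polynomial dependence on $n$. The proof is in Appendix C.

**Theorem 5.1.** There is a constant $c_0>0$ with the following property. For all large $n$, each variant below admits a game with independent types, $A=2$, $K\le6$ and $L\le n+1$ whose minimax regret is at least $c_0\min\{T,2^{c_0n}\}$.

(a) *Exact value.* The benchmark is $\mathrm{OPT}_0(D)$, with no bound on the stability parameter.

(b) *Optimistic value.* The followers play the equilibrium best for the leader, and the benchmark is $\sup_xU(x)$.

(c) *Public types.* The followers observe the type profile $\boldsymbol\theta$ and play a pure Nash equilibrium of the realized game. The benchmark is $\sup_x\mathbb E_{\boldsymbol\theta\sim D}V_\varepsilon(x,\boldsymbol\theta)$, where $\boldsymbol\theta$ is read as a point-mass prior.

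(d) *Random selection.* The followers publicly draw a fresh Bayes–Nash equilibrium in each round. The benchmark is $\mathrm{OPT}_\varepsilon(D)$.

In (c) and (d) we take $\varepsilon=\Theta(1/n)$. At this accuracy, Theorem 4.1 gives regret $\widetilde O(n^4)$ in our model.

## 6 Discussion

With independent private types, a leader can learn the robust value in a number of rounds polynomial in $n$, whatever the externalities and however many equilibria there are. She does not have to estimate the prior, because every broken promise can be attributed to a single follower.

### 6.1 Computation

Our results bound the number of rounds, and the algorithms are not computationally efficient. Some hardness is inevitable, since optimal commitment is NP-hard even with one follower and a known prior (Conitzer and Sandholm, 2006). It remains open which classes of games admit an efficient implementation of either rule.

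### 6.2 Followers Who Learn

Theorem 4.1 covers followers who settle into an approximate equilibrium, while Theorem 5.1(d) rules out arbitrary movement among equilibria. Specific learning dynamics lie between these cases, and we do not know which of them permit polynomial regret.

## A Appendix for Section 3

### A.1 Proof of Lemma 3.1

Take the coupling of $\theta\sim p_i$ and $a\sim q_i$ from Definition 2.1. Extend it by $\theta'\sim p'_i$ with $\Pr[\theta'\ne\theta]\le\delta$. The gaps depend only on $(x,q)$, so $\Pr[\gamma_i(\theta',a)>\eta]\le\eta+\delta$. ∎

### A.2 Proof of Lemma 3.2

Join a source to each action $a$ with capacity $\nu(a)$. Join $a$ to each $\theta\in\Gamma(a)$ with infinite capacity, and each $\theta$ to a sink with capacity $\mu(\theta)$. Every flow extends to a coupling, and every coupling restricts to a flow. So the maximum flow equals the largest possible value of $\Pr[\theta\in\Gamma(a)]$.

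The cheapest cut whose source side contains exactly the types in $Z$ has capacity $\mu(Z)+1-\nu\{a:\Gamma(a)\subseteq Z\}$. The max-flow min-cut theorem gives the claim. ∎

### A.3 Proof of Lemma 3.3

Write $q=q(x)$ and $f_i(Z)=q_i\{a:\Gamma_i(a)\subseteq Z\}$. By Hoeffding's inequality, each of the $nKA$ estimates $\hat v_i(\theta,a)$ has error at most $\eta/2$, except with probability $2e^{-\iota}$. Conditionally on the first $s$ rounds, each of the $m$ estimates $\hat f_i(Z)$ is within $\eta$ of $f_i(Z)$, except with probability $2e^{-\iota}$. All these bounds hold together with probability at least $1-T^{-2}$. On that event $|\hat\gamma_i-\gamma_i|\le\eta$, so
$$\{\theta:\gamma_i(\theta,a)\le\eta\}\subseteq\Gamma_i(a)\subseteq\{\theta:\gamma_i(\theta,a)\le3\eta\}.$$

(a) The equilibrium coupling has $\Pr[\theta\notin\Gamma_i(a)]\le\eta$. Lemma 3.2 gives $f_i(Z)\le D_i(Z)+\eta$. Hence $b_i(Z)\le f_i(Z)-\eta\le D_i(Z)$.

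(b) We have $f_i(Z)\le b_i(Z)+3\eta\le p_i(Z)+5\eta$ for all $Z$. Lemma 3.2 gives a coupling of $p_i$ and $q_i$ with $\Pr[\theta\notin\Gamma_i(a)]\le5\eta$. Under it, $\Pr[\gamma_i(\theta,a)>3\eta]\le5\eta$. ∎

## B Appendix for Section 4

At most $T$ probes begin within the horizon. All of them satisfy the conclusions of Lemma 3.3 with probability at least $1-1/T$, and the complementary event adds at most $1$ to the expected regret. In B.2–B.4 we work on this event.

### B.1 Proof of Lemma 4.1

*Optimistic rule.* The first acceptance empties $S$. For candidates refuted at a fixed constraint $(i,Z)$, the successive values $p_i(Z)$ lie in $[0,1-2\delta)$ and increase by more than $\delta$. So each constraint is used at most $1/\delta$ times, and there are at most $1+m/\delta$ tests.

*Central rule.* Fix $\phi$, and let $F_\phi$ be the set of candidates that violate the requirement for $\phi$. If $F_\phi$ is nonempty, choose $p\in F_\phi$ maximizing $\phi$. Then
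$$|F_\phi|\le|\{p'\in S:\phi(p')\le\phi(p)\}|<|S|/(m+1).$$
The $m+1$ sets $F_\phi$ therefore do not cover $S$, so the rule is well defined. Either outcome of a test deletes at least a $1/(m+1)$ fraction of $S$. Hence there are at most $1+(m+1)\ln|\mathcal C_\delta|$ tests.

*Correctness.* When $p$ is refuted at $(i,Z)$,
$$p_i^\circ(Z)\ge D_i(Z)-\delta\ge b_i(Z)-\delta>p_i(Z)+\delta.$$
So no refutation deletes $p^\circ$. It must be deleted by the acceptance of some $p$ with $w(p)\ge w(p^\circ)$. ∎

### B.2 Proof of Theorem 4.1

Choose a power of two $\delta\in(\varepsilon/12,\varepsilon/6]$. For each $p\in\mathcal C_\delta$, choose $x_p$ so that
$$w(p):=V_{5\delta}(x_p,p)\ge\mathrm{OPT}_{5\delta}(p)-1/T.$$
Run Search$(\mathcal C_\delta,\delta)$. Then play $x_{\hat p}$ in all remaining rounds, where $\hat p$ is the accepted candidate of highest score. Lemma 3.3 applies to every probe because $\eta\ge\delta>\varepsilon/12$.

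Let $p^\circ\in\mathcal C_\delta$ be within $\delta$ of $D$. By Lemma 3.1, $\mathcal E_{5\delta}(x,p^\circ)\subseteq\mathcal E_\varepsilon(x,D)$ for all $x$. Thus $w(p^\circ)\ge\mathrm{OPT}_\varepsilon(D)-1/T$. Lemmas 3.3(b) and 4.1 now give
$$U(x_{\hat p})\ge w(\hat p)\ge w(p^\circ)\ge\mathrm{OPT}_\varepsilon(D)-1/T.$$
The rounds after Search therefore cost at most $1$ in total. A test lasts $O(\iota/\delta^2)$ rounds, so the regret is $O(\iota J(\delta)/\delta^2)$. ∎

### B.3 Proof of Theorem 4.2

Let $W(x,p)=\inf_{\eta\ge0}\big(V_\eta(x,p)+\Lambda\eta\big)$. Choose $x_p$ to maximize $W(\cdot,p)$ within $1/T$, and set $w(p)=W(x_p,p)$. Write $v^*=\mathrm{OPT}_0(D)-1/T$. We use two facts:
$$q(x_p)\in\mathcal E_\eta(x_p,p)\ \Longrightarrow\ U(x_p)\ge w(p)-\Lambda\eta,\tag{1}$$
$$d(p,D)\le\delta\ \Longrightarrow\ w(p)\ge v^*-\Lambda\delta.\tag{2}$$
The first is immediate from the definition of $w$. The second follows from stability, since $V_\eta(x^*,p)\ge V_{\eta+\delta}(x^*,D)$ by Lemma 3.1.

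*Algorithm.* Maintain an incumbent strategy and a lower bound $\rho_j$ on its utility, starting from any strategy and $\rho_0=0$. In phase $j\ge1$, put $\delta_j=2^{-j}$ and run Search at accuracy $\delta_j$ on
$$S=\{p\in\mathcal C_{\delta_j}:w(p)>\rho_{j-1}\}.$$
By (1) and Lemma 3.3(b), an accepted $p$ has $U(x_p)\ge w(p)-5\Lambda\delta_j$. Let $\rho_j$ be the largest of $\rho_{j-1}$ and these lower bounds, and update the incumbent accordingly. After the phase with $\delta_j=\delta$, play the incumbent until the end.

*Progress.* We claim that $\rho_j\ge v^*-6\Lambda\delta_j$. This is trivial for $j=0$, with $\delta_0=1$. For $j\ge1$, take $p^\circ\in\mathcal C_{\delta_j}$ within $\delta_j$ of $D$. If $p^\circ\notin S$, then $\rho_{j-1}\ge w(p^\circ)$. Otherwise Lemma 4.1 gives $\rho_j\ge w(p^\circ)-5\Lambda\delta_j$. In both cases (2) proves the claim.

*Cost.* Consider a probe of $p$ at accuracy $\eta\ge\delta_j$ in phase $j$. Either $p$ has passed a probe at accuracy $2\eta$, or $\eta=1/2$ and every product law is a $10\eta$-equilibrium. In both cases $q(x_p)\in\mathcal E_{10\eta}(x_p,p)$. By (1),
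$$U(x_p)\ge\rho_{j-1}-10\Lambda\eta\ge v^*-22\Lambda\eta.$$
Relative to $v^*$, the probe costs $O(\Lambda\iota/\eta)$, so a test costs $O(\Lambda\iota/\delta_j)$. Summing over phases and adding the final rounds,
$$\mathbb E[\mathrm{Reg}_0(T)]=O\big(\Lambda\iota J(\delta)/\delta+\Lambda\delta T\big).$$
Take $\delta$ within a factor two of $\min\{(\iota m/T)^{1/3},\ (\iota mnK/T)^{1/2}\}$. If this minimum exceeds $1/2$, the theorem is trivial. ∎

### B.4 Proof of Theorem 4.3

Round types to a grid of $K=\lceil8/\varepsilon\rceil+1$ equally spaced points, and let $\bar D$ be the rounded prior. Utilities have slope in $[-1,1]$ in the type, so rounding changes each gap by at most $\varepsilon/4$. Let $\delta$ be the largest power of two not exceeding $\varepsilon/(10K)$.

Run the algorithm of B.2 on the grid, with this $\delta$, the optimistic rule, and three changes:

- Define $\Gamma_i(a)$ with threshold $2\eta+\varepsilon/4$.
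- Use only constraints in which $Z$ is an interval, possibly empty. Now $m\le nK^2$.
- Use $V_{\varepsilon/2}$ for the scores.

In the true equilibrium, the rounded type has gap at most $\varepsilon/4$ almost surely, so it lies in $\Gamma_i(a)$. Hence Lemma 3.3(a) holds for $\bar D$.

If $p$ is accepted, then $f_i(Z)\le p_i(Z)+5\delta$ for all intervals $Z$, as in A.3. The function $\hat\gamma_i(\cdot,a)$ is convex, so $\Gamma_i(a)$ is an interval. Any nonempty set $Z$ splits into at most $K$ maximal intervals, and an interval contained in $Z$ lies in one of them. Therefore $f_i(Z)\le p_i(Z)+5K\delta\le p_i(Z)+\varepsilon/2$ for every $Z$. Types in $\Gamma_i(a)$ have gap at most $3\delta+\varepsilon/4\le\varepsilon/2$. Lemma 3.2 thus gives $q(x_p)\in\mathcal E_{\varepsilon/2}(x_p,p)$.

Finally, if $d(p^\circ,\bar D)\le\delta$, then
$$\mathcal E_{\varepsilon/2}(x,p^\circ)\subseteq\mathcal E_{\varepsilon/2+\delta}(x,\bar D)\subseteq\mathcal E_\varepsilon(x,D).$$
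For the second inclusion, draw the unrounded type from its conditional law given the rounded one. The argument of B.2 now gives regret $O(\iota m/\delta^3)=O(\iota n\varepsilon^{-8})$, where $\iota=O(\log(2nAT/\varepsilon))$. ∎

### B.5 The Hard Instance

All followers have actions $\{0,1\}$.

**Encoding guesses.** Let $G$ be a set of *guesses* with $|G|\le2^B$, and fix a surjection $\{0,1\}^B\to G$. The leader has $L=B+1$ actions. For each $\ell\in[B]$, introduce three followers called *readers*. Their action $1$ pays $x(\ell)$, and their action $0$ pays $1/(2B)$. The $B$ majority votes of the readers form a string, whose image is the *decoded guess*. All other utilities depend on the leader's strategy only through this guess.

In our selections, readers play pure best responses and break ties toward $0$. Each $x$ thus determines a guess, and the readers reveal nothing about the prior.

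**Lemma B.1.** Suppose $\varepsilon B\le1/16$. For each $y\in G$ there is a strategy $x^y$ such that, in every $\eta$-equilibrium with $\eta\le\varepsilon$, the decoded guess differs from $y$ with probability at most $\eta/4$.

*Proof.* Fix a string that encodes $y$. Put mass $1/B$ on the action corresponding to each of its $1$-bits, and the remaining mass on action $B+1$. A reader's wrong action has gap $1/(2B)>\eta$, so it is played with probability at most $\eta$. Readers act independently, so some majority is wrong with probability at most $3B\eta^2\le\eta/4$. ∎

**Parameters.** Fix integers $r,N\ge1$ and $h\ge2N$. Let $\mathcal Z$ be the family of subsets of $\Theta$ of size $\lfloor K/2\rfloor$, so $|\mathcal Z|\ge2^K/(K+1)$. Put
$$B=rN(K+\lceil\log_2h\rceil),\qquad M=h|\mathcal Z|/2,\qquad\beta=4r\varepsilon,\qquad\tau_k=4k\varepsilon.$$
We assume
$$\varepsilon B\le1/16\qquad\text{and}\qquad M^{r-1}\beta^2\ge1.\tag{3}$$
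Since $B\ge rN(K+1)$, it follows that $\beta\le1/12$, $N\varepsilon\le1/48$ and $\tau_N\le1/(4K)$.

**The game.** A guess $g$ specifies a pair $g_{c,k}=(j,Z)\in[h]\times\mathcal Z$ for each *block* $c\in[r]$ and *position* $k\in[N]$. The $N$ indices $j$ within a block must be distinct. There are at most $2^B$ guesses. In addition to the readers, the game has the following followers, whose utilities are stated in terms of the decoded guess $g$.

- *Signaler $c$*, for $c\in[r]$, always receives $0$.
- *Subject $(c,j)$*, for $c\in[r]$ and $j\in[h]$, is *named at position $k$* if $g_{c,k}=(j,Z)$ for some $Z$. If it is named and its type is outside $Z$, then action $0$ pays the action of signaler $c$ and action $1$ pays $1/2$. Otherwise it receives $0$.
- *Checker $(c,k)$* receives $\tau_k$ for action $0$. For action $1$, it receives the action of the subject in block $c$ named at position $k$.
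- The *auditor* receives $1/2+4\varepsilon$ for action $0$. For action $1$, it receives the average action of the signalers.

The leader receives $0$ if the auditor plays $1$ and, for some $k$, all $r$ checkers at position $k$ play $1$. Otherwise she receives $1$. There are $3B+rh+r+rN+1\le4B+rh$ followers. We may add dummy followers with zero utility who always play $0$.

**The priors.** For $y\in G$, define $D^y$ as follows. If $y_{c,k}=(j,Z)$, subject $(c,j)$ has mass $\tau_{k-1}$ spread uniformly on $Z$ and the remaining mass spread uniformly outside $Z$. All other types are uniform.

**Lemma B.2 (The correct guess is safe).** For $0\le\eta\le\varepsilon$, we have $V_\eta(x^y,D^y)\ge1-N\eta$.

*Proof.* Fix an $\eta$-equilibrium. By Lemma B.1, decoding errors change any utility difference by at most $\varepsilon/2$. So an action that is inferior by at least $2\varepsilon$ under the guess $y$ has gap greater than $\eta$. Let $s_c$ be the probability that signaler $c$ plays $1$.

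If $s_c\le1/2+2\varepsilon$ for all $c$, the auditor's action $1$ is inferior by at least $2\varepsilon$. It is played with probability at most $\eta$, and we are done.

Otherwise, fix $c$ with $s_c>1/2+2\varepsilon$. Consider any $k$, and write $y_{c,k}=(j,Z)$. For the types of subject $(c,j)$ outside $Z$, action $1$ is inferior by more than $2\varepsilon$. The subject therefore plays $1$ with probability at most $\tau_{k-1}+\eta\le\tau_k-3\varepsilon$. Hence checker $(c,k)$ plays $1$ with probability at most $\eta$. A union bound over $k$ finishes the proof. ∎

For a strategy with guess $g$, let $Q_{k,c}$ be the following product law.

- Readers play as specified above.
- Signaler $c$ plays $1$ with probability $1/2+\beta$, and the other signalers with probability $1/2$.
- The $r$ subjects named at position $k$ each play $1$ with probability $\tau_k$.
- The auditor and the checkers at position $k$ play $1$.
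- Everyone else plays $0$.

The leader earns $0$ under $Q_{k,c}$. The index $c$ affects only the law of the signalers.

**Lemma B.3 (A wrong guess is punished).** Suppose $g\ne y$, and let $(k,c)$ be the lexicographically first pair with $g_{c,k}\ne y_{c,k}$. Then $Q_{k,c}$ is an exact equilibrium under $D^y$.

*Proof.* Write $g_{c,k}=(j,Z)$. We first show that subject $(c,j)$ gives $Z$ mass at least $\tau_k$. The guesses agree before position $k$, and indices within a block are distinct. So $y$ does not name this subject before position $k$. There are three cases.

- If $y_{c,k'}=(j,Z)$, then $k'>k$, and the mass is $\tau_{k'-1}\ge\tau_k$.
- If $y$ names the subject with a set $Z'\ne Z$, then $Z$ contains a type outside $Z'$. That type has mass at least $(1-\tau_N)/K\ge\tau_N$.
- If $y$ does not name the subject, the mass is at least $1/K\ge\tau_N$.

This subject can therefore play $1$ with probability $\tau_k$ using only types in $Z$, which are indifferent. Action $0$ is a best response for every subject. Subjects outside block $c$ are indifferent, because their signalers are unbiased. The signalers, the auditor and the checkers at position $k$ are also indifferent. The remaining checkers strictly prefer $0$. ∎

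The selection plays this equilibrium whenever $g\neq y$. When $g=y$, the signalers are unbiased and all other non-readers play $0$, which is also an equilibrium.

**Lemma B.4 (Finding the guess is slow).** Let $T_*=NM/(2048\beta^2)$. For every algorithm there is a $y$ such that the expected number of rounds with $U(x^t)=0$ is at least $\frac34\min\{T,T_*\}$.

*Proof.* Draw $y$ uniformly from $G$. It suffices to treat deterministic algorithms, extended arbitrarily beyond round $T$. Let $T_0=1$, and let $T_k$ be the first round whose guess agrees with $y$ at all positions up to $k$. Put $t_0=M/(1024\beta^2)$. Call stage $k$ *fast* if $T_{k-1}<\infty$ and $T_k-T_{k-1}<t_0$. We claim that each stage is fast with probability at most $1/8$.

Condition on the entries of $y$ before position $k$, on a finite value of $T_{k-1}$, and on the observations before round $T_{k-1}$. In each of those rounds, the first error was at a position below $k$. The likelihood of this history therefore does not depend on the remaining entries of $y$. So the coordinates of $z=(y_{c,k})_{c\in[r]}$ are independent, each uniform on a set of size $(h-k+1)|\mathcal Z|\ge M$.

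Stage $k$ is fast exactly when one of the next $\lceil t_0\rceil$ guesses, starting in round $T_{k-1}$, is correct before position $k$ and equals $z$ at position $k$. These guesses are determined by $\lceil t_0\rceil-1<t_0$ observations. We define two laws for those observations. Under both, a guess with an error before position $k$ is answered as in the game. Every other guess is answered as follows.

- Under $P_z$, use $Q_{k,c}$, where $c$ is the first block with $g_{c,k}\ne z_c$, or $c=1$ if there is none.
- Under $P_0$, use $Q_{k,1}$.

The law $P_z$ agrees with the true process until the successful guess, so it gives the true probability of a fast stage. Under $P_0$, the guesses are independent of $z$. The probability of success under $P_0$, averaged over $z$, is thus at most
$$\frac{t_0+1}{M^r}\le\frac1{1024}+\beta^2\le\frac1{16},$$
where we used (3).

The two answer rules differ only when $g_{1,k}=z_1$. For $c\neq1$,
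$$\mathrm{KL}(Q_{k,1}\,\|\,Q_{k,c})=\beta\ln\frac{1+2\beta}{1-2\beta}\le8\beta^2.$$
The chain rule gives $\mathbb E_z\mathrm{KL}(P_0\|P_z)\le8\beta^2t_0/M$. By Pinsker's and Jensen's inequalities,
$$\mathbb E_z\mathrm{TV}(P_0,P_z)\le2\beta\sqrt{t_0/M}=1/16.$$
This proves the claim.

By Markov's inequality, with probability at least $3/4$ fewer than $N/2$ stages are fast. In that case $T_N-1\ge Nt_0/2=T_*$. The leader earns $0$ in every round before $T_N$. Averaging over $y$ proves the lemma. ∎

### B.6 Proofs of Theorems 4.4 and 4.5

*Theorem 4.4.* Set
$$r=2\lambda,\qquad h=\Big\lfloor\frac n{4\lambda}\Big\rfloor,\qquad N=\Big\lfloor\frac{\min\{n,1/\varepsilon\}}{32\lambda^2}\Big\rfloor.$$
Then $N\ge1$, $h\ge n/(8\lambda)\ge2N$ and $B\le2\lambda^2N\le\min\{n,1/\varepsilon\}/16$. Since $M\ge2$, we also have $M^{r-1}\ge\varepsilon^{-2}\ge\beta^{-2}$. So (3) holds. The game uses at most $4B+rh\le n$ followers and $B+1\le n$ leader actions. Moreover,
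$$T_*=\frac{Nh|\mathcal Z|}{2^{16}r^2\varepsilon^2}=\Omega\left(\frac{2^Kn\min\{n,1/\varepsilon\}}{\lambda^6\varepsilon^2}\right).$$
Lemma B.2 gives $\mathrm{OPT}_\varepsilon(D^y)\ge47/48$, and Lemma B.4 completes the proof. ∎

*Theorem 4.5.* Multiply the leader's utility in this game by $\Lambda\varepsilon$. Then $\mathrm{OPT}_0(D^y)=\Lambda\varepsilon$. For $\eta\le\varepsilon$, Lemma B.2 gives
$$V_\eta(x^y,D^y)\ge\Lambda\varepsilon(1-N\eta)\ge\Lambda\varepsilon-\Lambda\eta.$$
For $\eta>\varepsilon$, the last expression is negative. Hence the instance is $\Lambda$-stable.

The choice of $\varepsilon$ gives $T=2^K\min\{n/\varepsilon^3,n^2/\varepsilon^2\}$, so $T_*=\Omega(T/\lambda^6)$. By Lemma B.4, the regret is $\Omega(\Lambda\varepsilon T/\lambda^6)$. ∎

## C Appendix for Section 5

### C.1 Proof of Theorem 5.1

**(a)** Use the game of B.5 with $K=2$, $N=1$, $h=2$ and $\varepsilon=2^{-r/2}$. Then $B=3r$ and $M=2$, so (3) holds for large $r$. The game has $13r+1$ followers, $\mathrm{OPT}_0(D^y)=1$ and $T_*=\Omega(2^r/r^2)$. Apply Lemma B.4 with $r=\lfloor(n-1)/13\rfloor$.

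The other three parts share one argument. A uniformly random bit string $y$ is hidden in the prior. We designate each leader strategy as *successful* for at most a $2^{-\Omega(n)}$ fraction of the strings. We then check that an unsuccessful strategy incurs constant regret and produces feedback whose law does not depend on $y$. Now run the algorithm with this $y$-independent feedback in every round. By a union bound, with probability at least $1/2$ it has no success in its first $2^{\Omega(n)}$ rounds. This run agrees with the true one until the first success, which gives the lower bound.

**(b)** Follower $i$ has the deterministic type $y_i\in\{0,1\}$, and $L=n+1$. Its utilities are as follows.

| | Action $1$ | Action $0$ |
|---|---|---|
| Type $1$ | $x(i)\prod_{j\ne i}a_j$ | $\frac2{3n}$ |
| Type $0$ | $(1-x(i))\prod_{j\ne i}a_j$ | $1-\frac1{3n}$ |

The leader receives $\prod_ia_i$. Call $x$ successful if $x(i)\ge\frac2{3n}$ whenever $y_i=1$, and $x(i)\le\frac1{3n}$ whenever $y_i=0$. Each $x$ succeeds for at most one $y$.

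The strategy with $x(i)=y_i/n$ for $i\le n$ makes the all-ones profile an equilibrium, so the benchmark is $1$. At an unsuccessful strategy, action $0$ is strictly dominant for some follower. The all-zeros profile is then the unique equilibrium.

In (c) and (d), use the readers of B.5 with $B=\lfloor n/4\rfloor$, $G=\{0,1\}^B$ and $\varepsilon=1/(16B)$. There are $B$ further followers, called *players*. The leader receives $1$ if the players' actions have an even sum, and $0$ otherwise.

**(c)** Player $i$ has type $(y_i,\kappa_i)$, where $\kappa_i$ is a uniform bit. If $g_i=y_i$, it receives $1$ when $a_i=\kappa_i$. If $g_i\ne y_i$, it receives $1$ when the sum is odd. In all other cases it receives $0$.

At $x^y$, in any $\varepsilon$-equilibrium of the realized game, each player plays $\kappa_i$ with probability at least $1-\varepsilon$. The benchmark is therefore at least $(1-B\varepsilon)/2=15/32$.

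Call a strategy successful if its guess is $y$. At any other strategy, let every player play $\kappa_i$, except that the last player with $g_i\neq y_i$ makes the sum odd. This is a pure Nash equilibrium. The leader earns $0$, and the players' actions are uniform over the strings of odd sum, whatever $y$ is.

**(d)** Player $i$ has type $(y_i,\kappa_i)$. Here $\kappa_i$ equals $0$ or $1$ with probability $1/(2B)$ each, and equals $*$ otherwise. The player receives $1$ if $g_i=y_i$ and $a_i=\kappa_i$, and receives $0$ otherwise.

In any $\varepsilon$-equilibrium at $x^y$, each player takes each action with probability at least $\frac1{2B}-\varepsilon=\frac7{16B}$. By independence,
$$\mathrm{OPT}_\varepsilon(D)\ge\tfrac12\Big(1-\big(1-\tfrac7{8B}\big)^B\Big)\ge\tfrac12\big(1-e^{-7/8}\big)>0.29.$$

Call a strategy successful if its guess agrees with $y$ in more than $3B/4$ coordinates. By Hoeffding's inequality, this holds for at most an $e^{-B/8}$ fraction of the strings $y$.

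Suppose instead that there are $k\le3B/4$ agreements. The followers publicly draw $z\in\{0,1\}^B$ from a law that is uniform within each parity class. Every indifferent player plays $z_i$, and the others play $\kappa_i$. For each $z$, this is a Bayes–Nash equilibrium. Any $B-1$ of the players' actions are jointly uniform, and
$$\mathbb E(-1)^{\sum_ia_i}=(1-1/B)^k\,\mathbb E(-1)^{\sum_iz_i}.$$
For large $B$ we have $(1-1/B)^k\ge(1-1/B)^{3B/4}\ge0.46$. We can therefore choose the law of $z$ so that this expectation is exactly $-0.46$. The law of the feedback is then independent of $y$, and the leader's expected utility is $0.27$. ∎
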